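# Iterated Logarithms in the Error Quantiles of Robust Randomized Quasi Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We study the smallest error that can be guaranteed, with probability $1-\delta$ and $B$ evaluations, when integrating a function on $[0,1]^d$ whose mixed derivatives of order $r$ lie in $L_p$, $1<p\le2$. With $L=\log(1/\delta)$, robust aggregation of Randomized Quasi Monte Carlo (RQMC) estimates achieves $(L/B)^{r+1-1/p}$, while the known lower bound is $B^{-r}(L/B)^{1-1/p}$. We prove that the lower bound must be multiplied by $(\log L)^\kappa$, where $\kappa=(d-1)/2-(1-1/p)$. For $r\ge2$, in every dimension $d\ge2$ and for $\log B\le L\le B^{1-\gamma}$, an adaptive robust estimator matches the new bound up to a factor $(\log\log B)^{1-1/p}$. The exponent $\kappa$ is therefore sharp. For $d=2$ and $r=1$ we obtain the exact order for all $B$ and $\delta$.

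KEYWORDS: Robust statistics; Quasi Monte Carlo methods; Mixed smoothness; Minimax error quantiles

MSC2020: 65C05; 65D30; 62G35; 11K45

## 1 Introduction

**Context.** Let $\mu(F)=\int_{[0,1]^d}F(x)\,dx$. We measure the accuracy of a randomized estimator $\hat\mu$ by the quantile
$$e(\hat\mu,\delta,F):=\inf\{\varepsilon>0:\ \mathbb P(|\hat\mu(F)-\mu(F)|>\varepsilon)\le\delta\}.$$
Gobet, Lerasle and Métivier [6, Theorem 5.1] apply a sub-Gaussian mean estimator to $n$ independent RQMC estimates, each with $N$ points and standard deviation $\sigma_N(F)$. With a budget $B=nN$, they obtain
$$e(\hat\mu,\delta,F)\le C\,\sigma_N(F)\sqrt{\log(2/\delta)/n}.\tag{1.1}$$
The aggregation requires $n\ge c\log(1/\delta)$, so each RQMC rule receives only a small part of the budget. This paper asks how much of the resulting loss is unavoidable for smooth integrands. The notation is as follows.

- We fix integers $d\ge2$ and $r\ge1$, and $1<p\le2$. We set $q=p/(p-1)$ and $\kappa=(d-1)/2-1/q\ge0$.
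- The space $W^r_p$ consists of the continuous functions on $[0,1]^d$ with finite norm $\|F\|=\sum_{\alpha\in\{0,\dots,r\}^d}\|D^\alpha F\|_p$.
- We assume $B\ge3$ and $\delta\le1/10$, and write $L=\log(1/\delta)$.
- The minimal quantile is $e(B,\delta)=\inf_{\hat\mu}\sup_{\|F\|\le1}e(\hat\mu,\delta,F)$. The infimum runs over all randomized estimators, possibly nonlinear and adaptive, that use at most $B$ values of $F$.
- Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,r,p$, and on the parameters $\gamma$ and $T$ where these occur. For $k\in\mathbb N_0^d$, we write $|k|=k_1+\dots+k_d$.

**Known bounds.** For $L\lesssim B$, Kunsch and Rudolf [10, Section 4] show that
$$B^{-r}(L/B)^{1/q}\ \lesssim\ e(B,\delta)\ \lesssim\ (L/B)^{r+1/q},\tag{1.2}$$
and leave the gap $L^r$ open. The left side is the true order in dimension one. The right side comes from the median of randomized Frolov rules [8, 13]. For $p=2$, the right side is also what (1.1) gives for the smooth integrands of [6], up to powers of $\log B$.

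Control variates recover the power $L^{1/q}$, but they inherit powers of $\log B$ from the approximation problem. Recent median constructions [16] improve the dependence on the dimension, and still divide the budget among replicates.

**Our contributions.** We show that, in general, neither side of (1.2) is the true order. Define
$$\Psi(B,\delta)=B^{-r}\Big(\frac KB\Big)^{1/q}(\log K)^{(d-1)/2},\qquad K=\min\Big\{B,\frac L{\log L}\Big\}.$$
For $L\le B\log B$, this reads
$$\Psi(B,\delta)\asymp B^{-r}(L/B)^{1/q}(\log L)^\kappa.\tag{1.3}$$
Our main result, Theorem 5.1, has three parts.

- The lower bound $e(B,\delta)\gtrsim\Psi(B,\delta)$ always holds.
- For $r\ge2$, in every dimension and for $\log B\le L\le B^{1-\gamma}$, it is attained up to a factor $(\log\log B)^{1/q}$. We have not been able to remove this factor.
- For $d=2$ and $r=1$, it is attained up to a constant for all $B$ and $\delta$.

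The main new tool is a cheap random test. If it has a noticeable chance of staying silent on an integrand, then every realization of the Frolov rule integrates that function accurately.

**Outline.** Section 2 proves the lower bound. Section 3 contains two robust summation lemmas, and Section 4 the RQMC tools. They are combined in Section 5. The two longer proofs are in Appendices A and B.

## 2 Can the univariate confidence rate be reached under mixed smoothness?

It cannot when $\kappa>0$, that is, when $d\ge3$ or $p<2$. The reason is that the positions of $M$ evaluation points can be guessed, precisely enough to fool the estimator, with probability $e^{-O(M\log M)}$. We combine this observation with the classical Roth-type fooling function for deterministic cubature, see [5, Chapter 8].

**Theorem 2.1.** *For all $B$ and $\delta$, $e(B,\delta)\gtrsim\Psi(B,\delta)$.*

*Proof.* Let $M=2^j\le B$. Cut the cube along the first coordinate into $\lceil2B/M\rceil$ equal slabs, and run the estimator on the zero function. Some slab $\Sigma$ receives at most $M/2$ points on average, hence at most $M$ points with probability at least $1/2$.

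Divide each side of $\Sigma$ into $2M$ equal parts. There are at most $(4M)^{dM}$ sets of at most $M$ of the resulting cells. So there is a fixed such set $\mathcal C$ which, with probability at least $\frac12(4M)^{-dM}$, covers all the points in $\Sigma$.

For each $k$ with $|k|=j+1$, divide the $i$-th side of $\Sigma$ into $2^{k_i}$ equal parts. Keep the boxes that contain no cell of $\mathcal C$. At least half of the $2M$ boxes are kept, and each has volume $\asymp1/B$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$. Let $F$ be the sum, over all $k$ and all kept boxes, of $\psi^{\otimes d}$ transported affinely to the box. Then $\mu(F)\gtrsim(j+1)^{d-1}|\Sigma|$.

The function $\psi^{(r)}$ is Lipschitz with mean zero. Hence the copies of $(\psi^{(r)})^{\otimes d}$ on boxes $R,R'$ with indices $k,k'$ have inner product $O(2^{-\|k-k'\|_1}|R\cap R'|)$. Summation gives
$$\|D^{(r,\dots,r)}F\|_2^2\lesssim B^{2r}(j+1)^{d-1}|\Sigma|.$$
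By the inequalities of Hölder and Poincaré, $\|F\|\lesssim B^r(j+1)^{(d-1)/2}|\Sigma|^{1/p}$. Therefore
$$\mu(F)/\|F\|\gtrsim B^{-r}(M/B)^{1/q}(j+1)^{(d-1)/2}.\tag{2.1}$$

On the event above, the estimator sees only zeros for both inputs $\pm F/\|F\|$. For one of them, its error is thus at least $\mu(F)/\|F\|$ with probability at least $\frac14(4M)^{-dM}$. If $L$ exceeds a constant, this probability is larger than $\delta$ for some $M\asymp K$, and (2.1) proves the claim.

For bounded $L$, one of $2B$ equal slabs is empty with probability at least $1/2$. A single bump in that slab gives an error $\gtrsim B^{-r-1/q}$ with probability at least $1/4>\delta$. $\square$

## 3 Robust summation of unobserved errors

### 3.1 Clipped sums

Write $\operatorname{cl}(x)=\max(-1,\min(x,1))$. The first lemma is a standard exponential moment bound, in the spirit of Catoni [3].

**Lemma 3.1.** *Let $\xi_i$ be independent centered variables, and let $V=\sum_i\mathbb E\min(|\xi_i|,\xi_i^2)$. Then $|\sum_i\operatorname{cl}(\xi_i)|\le2V+L$ with probability at least $1-2e^{-L}$. Moreover, $V\le\sum_i\mathbb E|\xi_i|^p$.*

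*Proof.* Both $|\mathbb E\operatorname{cl}(\xi_i)|$ and $\mathbb E\operatorname{cl}(\xi_i)^2$ are at most $\mathbb E\min(|\xi_i|,\xi_i^2)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E\exp(\pm\sum_i\operatorname{cl}(\xi_i))\le e^{2V}$. Markov's inequality gives the first claim. The second follows from $\min(|x|,x^2)\le|x|^p$. $\square$

### 3.2 Terms revealed by a random test

Suppose that a number $z_i$ can be computed only after a random test has raised an alarm. Each run of the $i$-th test is silent with an unknown probability $e^{-\ell_i}$, and all runs are independent. Put
$$Y_i=\begin{cases}0&\text{if the first run is silent,}\\ z_i+\operatorname{cl}(G_iz_i)&\text{otherwise,}\end{cases}\tag{3.1}$$
where $G_i$ counts the silent runs between the first and second alarms. This is a clipped Horvitz–Thompson estimator [7], with a geometric estimate of the inverse inclusion probability.

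**Lemma 3.2.** *Assume that $0\le\ell_i<\infty$ and $|z_i|\le\ell_i^{1/q}\alpha_i+\beta_i$, where $\alpha_i,\beta_i\ge0$. With probability at least $1-3e^{-L}$,*
$$\Big|\sum_i(Y_i-z_i)\Big|\lesssim L+\sum_i(\alpha_i^p+\beta_i).$$

*Proof.* Drop the index, and put $v=\alpha^p+\beta$ and $\pi=e^{-\ell}$. If $\ell=0$, then $|Y-z|\le\beta$, so assume $\ell>0$. Let $\xi=-z$ if the first run is silent, and $\xi=Gz$ otherwise.

We have $\mathbb EG=\pi/(1-\pi)$ and $\mathbb EG^2\le2\pi/(1-\pi)^2$. Hölder's inequality gives $\mathbb EG^p\le2\pi(1-\pi)^{-p}$. Thus
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|\le2|z|,\qquad\mathbb E|\xi|^p\le3\pi(1-\pi)^{1-p}|z|^p\le3\ell^{1-p}|z|^p.$$
Since $|z|\le2\max(\ell^{1/q}\alpha,\beta)$, it follows that $\mathbb E\min(|\xi|,\xi^2)\lesssim v$. Lemma 3.1 therefore controls $\sum_i\operatorname{cl}(\xi_i)$.

Now $Y-z=\operatorname{cl}(\xi)$ outside the event $\mathcal A$ that $|z|>1$ and the first run is silent. On $\mathcal A$, the difference is at most $|z|\le\ell+v$, by Young's inequality. Also, $|z|>1$ forces $v\gtrsim\min(1,\ell^{1-p})\gtrsim e^{-\ell/2}$, so that
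$$\mathbb E\exp(\tfrac12\ell\,\mathbf 1_{\mathcal A})\le1+e^{-\ell/2}\mathbf 1_{|z|>1}\le e^{Cv}.$$
Markov's inequality gives $\sum_i\ell_i\mathbf 1_{\mathcal A_i}\lesssim L+\sum_iv_i$ with probability at least $1-e^{-L}$. $\square$

## 4 Randomized Quasi Monte Carlo tools

### 4.1 Localization

Let $W_0$ be the set of functions in $W^r_p$ supported in $[1/3,2/3]^d$, extended by zero, with norm $\|f\|_*=\|D^{(r,\dots,r)}f\|_p$. If all $\alpha_i<r$, then $D^\alpha f$ is bounded by $\|f\|_*$ and is $1/q$-Hölder with constant $O(\|f\|_*)$.

The next lemma uses local interpolation, as in the stratified control variates of [9], but in one variable at a time.

**Lemma 4.1.** *Fix an integer $T\ge1$. For every integer $n\ge1$, there are $S\asymp n^T$ linear maps $F\mapsto f_i\in W_0$ and a linear functional $\mu_0$ such that*
$$\mu(F)=\mu_0(F)+\sum_{i=1}^S\mu(f_i),\qquad\Big(\sum_i\|f_i\|_*^p\Big)^{1/p}\lesssim S^{-r-1/q}\|F\|.$$
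*Computing $\mu_0(F)$ takes $O(Sn^d)$ values of $F$, and one value of $f_i$ takes $O(1)$ values of $F$.*

*Proof.* A suitable coordinatewise change of variables maps $W_p^r$ boundedly to functions on $\mathbb R^d$ of the same smoothness supported in the cube. It preserves the integral and uses one value of $F$ per evaluation [12, Theorem 1.2]. After a contraction, we may therefore start from $f\in W_0$.

Choose a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one. For a univariate $\phi$ supported in $[0,1]$, let $\pi_i\phi$ be its interpolating polynomial of degree less than $r$ at $i/n,\dots,(i+r-1)/n$. Set
$$P\phi=\sum_i\chi(n\cdot-i)\,\pi_i\phi,\qquad R_i\phi=\chi(n\cdot-i)(\phi-\pi_i\phi).$$
Only the indices $-r\le i\le n$ contribute, and $\phi=P\phi+\sum_iR_i\phi$. Rolle's theorem and Leibniz's rule give
$$\|(R_i\phi)^{(r)}\|_p\lesssim\|\phi^{(r)}\|_{L_p[(i-1)/n,(i+r)/n]}.$$
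By bounded overlap, $\sum_i\|(R_i\phi)^{(r)}\|_p^p+\|(P\phi)^{(r)}\|_p^p\lesssim\|\phi^{(r)}\|_p^p$.

With superscripts indicating the variable acted upon,
$$f=P^{(1)}\cdots P^{(d)}f+\sum_{j=1}^d\sum_iP^{(1)}\cdots P^{(j-1)}R_i^{(j)}f.$$
The first term is determined by $O(n^d)$ values, and is integrated exactly. Each remaining term costs $O(1)$ values per evaluation and is supported in a box of volume $\asymp1/n$. By Fubini's theorem, the $p$-th powers of their $\|\cdot\|_*$-norms sum to $O(\|f\|_*^p)$.

Map each box affinely onto $[1/3,2/3]^d$ and multiply by the Jacobian. This preserves the integral and multiplies the norm by $\asymp n^{-r-1/q}$, which proves the case $T=1$. Iterating $T$ times proves the lemma. $\square$

### 4.2 Frolov rules and a test for their error

Let $N=2^m$. We use the randomly dilated and shifted Frolov rule $Q$ of Krieg and Novak [8]. It sums $f$ over a translate of a random lattice $\mathcal L$, with weights $\det\mathcal L\asymp1/N$. With a suitable normalization, it has the following properties [13, Section 2 and Theorem 15].

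- Every realization has $O(N)$ nodes in the cube.
- Every nonzero $\xi$ in the dual lattice satisfies $\prod_i|\xi_i|\ge2^dN$.
- For $f\in W_0$,
$$\mathbb E\,Qf=\mu(f),\qquad(\mathbb E|Qf-\mu(f)|^2)^{1/2}\lesssim N^{-r-1/q}\|f\|_*.\tag{4.1}$$

**Theorem 4.2.** *Let $r\ge2$. There is a constant $A=A(d,r,p)$ such that, for every sufficiently large $N=2^m$ and every $\tau>0$, some random test using $O(N)$ values of $f\in W_0$ has the following properties.*

1. *If $\|f\|_*\le\tau$, the test is always silent.*
2. *If $\|f\|_*\ge N^A\tau$ and the test is silent with probability at least $e^{-\ell}$, then every realization of $Q$ satisfies*
$$|Qf-\mu(f)|\lesssim\Big[N^{-r}\Big(\frac{\ell\log m}N\Big)^{1/q}\log^\kappa\!\big(m(1+\ell)\big)+N^{-2r-1}\Big]\|f\|_*.$$

The proof is in Appendix A. The test samples a derivative of $f$ at random points. A large quadrature error forces the zero set of this derivative to have gaps at many scales, and the sample is unlikely to avoid all of them.

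### 4.3 Balanced random nets in the plane

A $(0,m,2)$-net in base 2 has exactly one point in each dyadic rectangle of area $2^{-m}$. Such nets can be built recursively by binary choices [11]. We make these choices with the Gram–Schmidt walk [1]. The use of sub-Gaussian colorings for QMC integration follows Bansal and Jiang [2]; see [4] for a Haar analysis of their method.

**Theorem 4.3.** *Let $d=2$, $r=1$ and $N=2^m\ge2$. There is a random $(0,m,2)$-net whose equal-weight average $\bar\mu_N$ is unbiased and satisfies, for all $F\in W^1_p$ and all $\delta\le1/10$,*
$$e(\bar\mu_N,\delta,F)\lesssim N^{-1}(L/N)^{1/q}(\log L)^\kappa\,\|F\|.$$

The proof is in Appendix B.

## 5 Error bounds for Robust Quasi Monte Carlo under mixed smoothness

**Theorem 5.1.** *Let $d\ge2$, $r\ge1$ and $1<p\le2$.*

*(a) For all $B$ and $\delta$, $e(B,\delta)\gtrsim\Psi(B,\delta)$.*

*(b) If $r\ge2$, $0<\gamma<1$ and $L\le B^{1-\gamma}$, then*
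$$e(B,\delta)\lesssim B^{-r}\Big(\frac{L\log\log B}B\Big)^{1/q}\log^\kappa(L\log B).\tag{5.1}$$
*In particular, $e(B,\delta)\lesssim\Psi(B,\delta)(\log\log B)^{1/q}$ for $\log B\le L\le B^{1-\gamma}$.*

*(c) If $d=2$ and $r=1$, then $e(B,\delta)\asymp\Psi(B,\delta)$ for all $B$ and $\delta$.*

*Proof.* Part (a) is Theorem 2.1. For $L\le B\log B$, the upper bound in (c) follows from Theorem 4.3 and (1.3). For larger $L$, use the deterministic Frolov rule with a change of variables, whose worst-case error on the unit ball of $W^1_p$ is $O(B^{-1}\sqrt{\log B})$ [12, 14].

It remains to prove (b), and we may assume that $B$ is large.

**The estimator.** Apply Lemma 4.1 with $T$ to be chosen below. Take $n$ to be a power of two and put $N=n^d=2^m$, in such a way that $SN\asymp B$ with a sufficiently small constant. Divide all the $f_i$ by a known factor $\asymp S^{-r-1/q}$, so that the norms $a_i=\|f_i\|_*$ satisfy $\sum_ia_i^p\le1$. Set
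$$\lambda=N^{-r}\Big(\frac{\log m}N\Big)^{1/q}\log^\kappa(mL)\,L^{-1/p},\qquad\epsilon=N^{-2r-1}.$$
Since $m\asymp\log B$, it suffices to estimate $\sum_i\mu(f_i)$ within $O(\lambda L)$.

Let $Q_i$ be independent copies of $Q$. Let $Q'$ be the product midpoint rule of mesh $\epsilon$. Because $r\ge2$, its error on $f_i$ is $O(\epsilon a_i)$. Put
$$D_i=\frac{\mu(f_i)-Q_if_i}\lambda,\qquad D_i'=\frac{Q'f_i-Q_if_i}\lambda.$$
Both are at most $C_1a_i/\lambda$ in absolute value, for a constant $C_1$. Let $z_i$ be $D_i'-\operatorname{cl}(D_i')$, rounded toward zero to a multiple of $\epsilon$.

Apply the test of Theorem 4.2 to each $f_i$, with $\tau=N^{-A}\lambda/C_1$ and independently of the $Q_i$. Compute $z_i$ only after an alarm, and form $Y_i$ by (3.1). The estimator is
$$\sum_i(Q_if_i+\lambda Y_i).$$

**The budget.** The functional $\mu_0$, the rules $Q_i$ and the first runs of the tests cost $O(SN)\le B/2$ evaluations.

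An alarm requires $a_i>\tau$, which holds for at most $\tau^{-p}\lesssim LN^{2A+2r+1}$ indices. Each such index needs $\epsilon^{-d}$ nodes for $Q'$. It needs at most $1/\epsilon$ further runs to determine $\operatorname{cl}(G_iz_i)$, since either $z_i=0$ or $|z_i|\ge\epsilon$.

The additional cost is thus $O(LN^{A'})$, with $A'$ independent of $T$. As $N\asymp B^{d/(T+d)}$, this cost is $o(B)$ once $T$ is so large that $A'd/(T+d)<\gamma$.

**The error.** After division by $\lambda$, the error equals
$$\sum_i\operatorname{cl}(D_i)+\sum_i\big(D_i-\operatorname{cl}(D_i)-z_i\big)+\sum_i(z_i-Y_i).$$
By (4.1), $\sum_i\mathbb E|D_i|^p\lesssim L$. Lemma 3.1 shows that the first sum is $O(L)$, except with probability $2e^{-L}$.

In the other two sums, only the indices in $\mathcal H=\{i:C_1a_i>\lambda\}$ contribute. The second sum is bounded by a constant times
$$\sum_{i\in\mathcal H}\epsilon a_i/\lambda\lesssim\epsilon\lambda^{-p}\le L.\tag{5.2}$$

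For the third sum, condition on the $Q_i$, and let $e^{-\ell_i}$ be the probability of silence for $f_i$. Except with probability $2e^{-L}$, every index with $\ell_i>L+\log S$ raises alarms in its first two runs, so that $Y_i=z_i$. For the remaining $i\in\mathcal H$, Theorem 4.2 gives
$$|z_i|\le|D_i'|\lesssim\ell_i^{1/q}L^{1/p}a_i+\epsilon a_i/\lambda.$$
By Lemma 3.2 and (5.2), their contribution is $O(L)$, except with probability $3e^{-L}$.

The total failure probability is at most $7e^{-L}$. Running the construction with $L+\log7$ in place of $L$ proves (5.1). $\square$

We add four comments.

- **The exponent $\kappa$ is sharp.** Let $r\ge2$, and let $B^\beta\le L\le B^{1-\gamma}$ with fixed $\beta,\gamma>0$. Parts (a) and (b) give, as $B\to\infty$,
$$e(B,\delta)=B^{-r}\Big(\frac{\log(1/\delta)}B\Big)^{1-1/p}\big(\log\log(1/\delta)\big)^{\frac{d-3}2+\frac1p+o(1)}.$$
- **Comparison with robust aggregation.** Part (b) replaces the loss $L^r$ in (1.2) by iterated logarithms. For $\delta=1/B$, the gap between the upper and lower bounds falls from $(\log B)^r$ to $(\log\log B)^{1/q}$. For fixed $\delta$, the median of Frolov rules remains better than (5.1).
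- **The plane.** For $p=2$, Theorem 4.3 gives $B^{-3/2}\sqrt L$, whereas (1.1) with Owen's scrambling gives $(L/B)^{3/2}$ up to a logarithm. A single net serves all confidence levels. Its bound is optimal up to $L\asymp B\log B$, where it meets the deterministic rate.
- **The price.** The estimator in (b) is adaptive, and it is tuned to $r,p,\delta$ and a bound on $\|F\|$. Unlike (1.1), it comes with no guarantee for merely square integrable functions. We count only evaluations of $F$, and make no claim of practical efficiency.

## 6 Conclusion

For mixed smoothness with $p\le2$, high confidence costs a power of $\log\log(1/\delta)$ beyond the univariate rate. We have identified this power in every dimension for $r\ge2$, and found the exact order for $d=2$, $r=1$.

Three questions remain open. Can the factor $(\log\log B)^{1/q}$ be removed? Does (5.1) hold for $r=1$ and $d\ge3$? Is $\Psi$ still the right order, for general $d$ and $r$, when $L<\log B$ or $L=B^{1-o(1)}$?

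## A A silent test implies a small Frolov error

**Framework.** We prove Theorem 4.2. Write $x=(t,x')$, and set
$$g=D^{(r,\dots,r)}f,\qquad w=D^{(r-1,\dots,r-1)}f,\qquad u=D^{(r-2,r-1,\dots,r-1)}f.$$
Thus $w(x)=\int_{[0,x]}g$ and $\partial_tu=w$. A dyadic box $R$ has *shape* $k$ if its sides are $2^{-k_i}$. Its concentric triple is $3R$, and $\Lambda_R$ is the tensor product hat function of height one on $R$. Put
$$b=q(r+1),\quad m_0=m-\lceil(d-1)\log_2m\rceil,\quad m_1=\lceil(r+4q)m\rceil,\quad\sigma=\lceil7d\log_2m\rceil,\quad\eta_j=2^{-j-4}.$$

Let $\mathcal J$ consist of the dyadic intervals $J$ of length $2^{-j}$, $\sigma+3\le j\le m_1$, that meet $[7/48,2/3]$. We use two grids, the dyadic grid and its translate by $1/3$. At a given level, their endpoints are separated by a third of the mesh. Hence each $J\in\mathcal J$ can be assigned an interval $J^*$ from one of the grids with $3J\subset J^*\subset[0,1]$ and $|J^*|=2^\sigma|J|$.

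**Certificates.** For $t\in J$ and $\eta=\eta_j$, define four *windows* $[t+a\eta-2^{-\sigma}\eta,\ t+a\eta+2^{-\sigma}\eta]$, $a=0,\dots,3$. Given $\mathbf t=(t_0,\dots,t_3)$ with one node in each window, let
$$\partial_{\mathbf t}\phi=\eta^2\sum_{a}\frac{\phi(t_a)}{\prod_{c\ne a}(t_a-t_c)}.$$
This functional annihilates quadratics. Its weights are $O(1/\eta)$, and they vary by $O(2^{-\sigma}/\eta)$ as the nodes move in their windows.

A *model of size $\nu$* is a function $v=\sum c_R\Lambda_R$ with $\nu$ nonzero terms. Here the $R$ are dyadic subboxes of the cube with $|R|\ge2^{-m_1}$, and the $c_R$ are integers with $|c_R|\le N^3$. There are $e^{O(m\nu)}$ such models.

Write $\bar v(t,x')=\int_0^tv(s,x')\,ds$. For $t\in J$, say that $v$ *certifies* $(t,x')$ on $J$ if
$$|\partial_{\mathbf t}\bar v(\cdot,x')|>m^{d+1/2}\quad\text{for every choice of }\mathbf t.$$
Let $\phi_{J,v}(x')\in[0,1]$ be the proportion of $t\in J$ for which this holds.

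**Construction of the test.** Let $X_1,\dots,X_N$ be independent and uniform in the cube. Let $\mathcal G$ be the event that, for every $J\in\mathcal J$ and every model $v$ of any size $\nu$,
$$\sum_{i=1}^N(\mathbf 1_{J^*}\otimes\phi_{J,v})(X_i)\ge\frac N2|J^*|\int\phi_{J,v}-C_2m\nu.\tag{A.1}$$
The case $\nu=0$ is trivial. A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, so each inequality fails with probability at most $e^{-C_2m\nu}$. For large $C_2$, a union bound gives $\mathbb P(\mathcal G)\ge1-N^{-b}$. The event $\mathcal G$ does not depend on $f$.

Let $\Gamma$ be the union, over the dyadic boxes with $|k|\le m_0$, of the $3^d$ points whose coordinates are endpoints or midpoints of the sides. This sparse grid has $O(N)$ points.

The test draws $(X_i)$ conditionally on $\mathcal G$. It computes difference quotients of $f$ that approximate $w$ on $\Gamma$ and $u$ at the $X_i$. The step is so small that the approximation errors are at most $N^{-A}\|f\|_*$ for every $f\in W_0$. An alarm is raised if some quotient exceeds $\tau$ in absolute value.

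Each quotient is an average of $w$ or $u$, and is therefore bounded by $\|f\|_*$. This proves property 1.

**Reduction to differences.** For property 2, normalize $\|f\|_*=1$. Let $\Delta_k$ be the mixed third difference with step $\eta_{k_i}$ in the $i$-th variable, and put $u_k=2^{k_1}\Delta_ku$.

Then $u_k$ is the convolution of $g$ with $\prod_iK_i(2^{k_i}x_i)$, where the $K_i$ are fixed functions of bounded variation and mean zero, supported in $[-3/16,0]$. Consequently, if $R$ is the box of shape $k$ containing $x$,
$$|u_k(x)|\lesssim\int_{3R}|g|,\qquad\Big\|\Big(\sum_k4^{|k|}u_k^2\Big)^{1/2}\Big\|_p\lesssim1.\tag{A.2}$$
The second bound is the Littlewood–Paley inequality. Indeed, the kernels $\sum_j\pm2^jK_i(2^j\cdot)$ have uniformly bounded Fourier transforms and satisfy Hörmander's condition uniformly. One applies the Calderón–Zygmund theorem in each variable, followed by Khintchine's inequality.

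If $\phi$ is supported in $[0,1]$ and $2^j\le1+|\xi|<2^{j+1}$, then
$$|\hat\phi(\xi)|\lesssim2^{-aj}\|\Delta^3_{\eta_j}\phi^{(a)}\|_1,\qquad0\le a<r.$$
For $j\ge1$, this holds because $\eta_j|\xi|\in[1/32,1/8]$. For $j=0$, it follows from compact support by telescoping. Hence $|\hat f|\lesssim2^{-(r-1)|k|}\|u_k\|_1$ on the block $\{\xi:2^{k_i}\le1+|\xi_i|<2^{k_i+1}\text{ for all }i\}$.

This block contains no nonzero dual lattice point if $|k|<m$, and $O(2^{|k|}/N)$ such points otherwise. As $r\ge2$, Poisson summation and (A.2) give
$$|Qf-\mu(f)|\lesssim N^{1-r}\sum_{|k|\ge m}\|u_k\|_1\lesssim N^{1-r}\sum_{m\le|k|\le m_1}\|u_k\|_1+N^{-2r-1}.\tag{A.3}$$

In particular, the error is always $O(N^{-r}m^{d-1})$, which settles the case $\ell>N^2$. If $\ell<N^{-b}$, replace $\ell$ by $N^{-b}$; the claimed bound is then $O(N^{-2r-1})$. We may thus assume $N^{-b}\le\ell\le N^2$. Set
$$\omega=\ell/N,\qquad\theta=N^{-1}\omega^{-1/p}m^{-d},\qquad\theta_1=\theta m^{-d-1},\qquad\tau_0=2N^{-A}.$$
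For large $N$, we have $\theta_1\ge N^{-3}$ and $\theta\omega\ge N^{-b-3}$. Choose $A$ so that $2^{m_1+4}\tau_0\le N^{-b-4}$.

Let $U=\{|u|>\tau_0\}$. The hypothesis of property 2 implies that $|w|\le\tau_0$ on $\Gamma$. For the unconditioned sample, it also implies
$$\mathbb P(\mathcal G,\ X_i\notin U\text{ for all }i)\ge(1-N^{-b})e^{-\ell}\ge e^{-3\ell}.\tag{A.4}$$
In particular, $|U|\le3\omega$.

**Counting the active scales.** With differences taken in $t$ only, define
$$V_j=\{x:\ 2^j|\Delta^3_{\eta_j}u(x)|>8^{1-d}\theta\},\qquad0\le j\le m_1.$$
Each $V_j$ lies in $[7/48,2/3]\times[0,1]^{d-1}$ and is covered by four translates of $U$. Thus $\sum_j|V_j|\lesssim\omega m$. The central step improves $m$ to $\log m$.

**Lemma A.1.** $\sum_{j\le m_1}|V_j|\lesssim\omega\log m$.

*Proof.* The levels $j<\sigma+3$ contribute $O(\sigma\omega)$. We treat the other levels in four steps.

*Step 1: a small model for $w$.* In the Faber–Schauder expansion $w=\sum_Rb_R\Lambda_R$, the coefficients are mixed second differences of $w$. They satisfy $|b_R|\le\int_R|g|\le|R|^{1/q}$. For shapes with $|k|\le m_0$, they also satisfy $|b_R|\le2^d\tau_0<\theta_1$.

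For $|R|\ge2^{-m_1}$, round $b_R/\theta_1$ toward zero to an integer $c_R$. This defines a model $v$, of size $\nu$ say, which involves only shapes with $|k|>m_0$. Put $W=\sum|c_R|\Lambda_R$. For each shape $k$,
$$\sum_R|b_R|^p\le2^{-|k|(p-1)},\qquad\Big\|\sum_R|b_R|\Lambda_R\Big\|_p\le2^{-|k|}.$$
Summing over the shapes, we obtain
$$\|w/\theta_1-v\|_\infty\lesssim m^d,\qquad\nu\lesssim\ell m^{6d},\qquad\|W\|_p\lesssim m^{4d}\omega^{1/p}.\tag{A.5}$$

For $J\in\mathcal J$, let $v_J$ keep the terms of $v$ for which $3J$ contains an endpoint or the midpoint of the first side of $R$. The sizes $\nu_J$ of these models satisfy $\sum_J\nu_J\lesssim m\nu$. The discarded terms are affine in $t$ on $3J$. Therefore, for $t\in J$ and every choice of $\mathbf t$,
$$|\partial_{\mathbf t}(u/\theta_1-\bar v_J)(\cdot,x')|\lesssim m^d.\tag{A.6}$$
Let $C_j$ be the set of points certified by $v_J$ on $J$, for some $J\in\mathcal J$ of length $2^{-j}$.

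*Step 2: almost all of $V_j$ is certified.* Let $(t,x')\in V_j\setminus C_j$, with $t\in J$. At the centers of the windows, $\partial_{\mathbf t}u=\Delta_\eta^3u/(6\eta)$, so (A.6) gives $|\partial_{\mathbf t}\bar v_J|\gtrsim m^{d+1}$. At some other choice of nodes, this quantity is at most $m^{d+1/2}$.

Subtract the constant $\bar v_J(t,x')$, and compare the two choices by changing first the weights and then the nodes. The difference is at most $C2^{-\sigma}$ times the sum of the averages of $W(\cdot,x')$ over $[t-\eta,t+4\eta]$ and over the four windows. One of these five averages is thus $\gtrsim2^\sigma m^{d+1}$. Averaging is a contraction on $L_p$, so Markov's inequality and (A.5) give
$$|V_j\setminus C_j|\lesssim\omega(m^{3d}2^{-\sigma})^p\le\omega/m.\tag{A.7}$$

*Step 3: certificates produce gaps.* Let $Z(x')=\{t\in[0,1]:|u(t,x')|\le\tau_0\}$. If $(t,x')\in C_j$, then one of its windows misses $Z(x')$. Otherwise we could choose all four nodes in $Z(x')$, and (A.6) would give $|\partial_{\mathbf t}\bar v_J|\lesssim m^d$, contrary to certification.

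Put $\sigma'=2\sigma+4$. Consider the intervals $I\subset[0,1]$ of the two grids with level at most $m_1$. Let $h(I,x')$ be the proportion of the $2^{\sigma'}$ equal subintervals of $I$ that miss $Z(x')$, and set
$$H(t,x')=\sum_Ih(I,x')\mathbf 1_I(t).$$
The subintervals of $J^*$ have length $2^{-\sigma}\eta_j$. So for each certified $t\in J$, one of the four points $t+a\eta_j$ lies in a subinterval that misses $Z(x')$. The intervals $J$ with $J^*=I$ are disjoint and have the same length, and therefore
$$\sum_{J:\,J^*=I}|J|\,\phi_{J,v_J}(x')\le4|I|\,h(I,x').$$
Consequently $H\ge2^{-\sigma-2}\sum_J\mathbf 1_{J^*}\otimes\phi_{J,v_J}$. On $\mathcal G$, (A.1) and (A.5) now give
$$\sum_iH(X_i)\ge\frac N8\sum_j|C_j|-O(2^{-\sigma}m^2\nu)\ge\frac N8\sum_j|C_j|-O(\ell).\tag{A.8}$$

*Step 4: gaps are hard to avoid.* We use a dyadic analogue of the exponential integrability of the Marcinkiewicz integral [17]. Fix $x'$. Split the intervals into $2\sigma'$ classes according to their grid and their level modulo $\sigma'$. Within a class, induction from the finest level gives
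$$\int_{Z(x')\cap I}\exp\Big(\sum_{I'\subseteq I}h(I',x')\mathbf 1_{I'}(t)\Big)dt\le e^{h(I,x')}\big(1-h(I,x')\big)|I|\le|I|.$$
Indeed, only the subintervals that meet $Z(x')$ contribute, each at most its length.

Sum over the maximal intervals of the class, and add the part of $[0,1]$ that they do not cover. Convexity over the classes and integration in $x'$ then yield
$$\int_{[0,1]^d\setminus U}e^{H/(2\sigma')}\le1.$$
By independence, $\mathbb E\prod_i\mathbf 1_{X_i\notin U}\,e^{H(X_i)/(2\sigma')}\le1$. In view of (A.4), the deterministic lower bound in (A.8) is at most $6\sigma'\ell$. Hence $\sum_j|C_j|\lesssim\sigma\omega$. Together with (A.7), this proves the lemma. $\square$

**Summing over the shapes.** From now on $m\le|k|\le m_1$, which leaves $O(m^d)$ shapes. Put $E_k=\{|u_k|>\theta\}$. Outside $4^d$ translates of $U$, we have $|u_k|\lesssim2^{m_1}\tau_0\le\theta\omega$. Hence
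$$\sum_k\int_{E_k^c}|u_k|\lesssim m^d\theta\omega=N^{-1}\omega^{1/q}.\tag{A.9}$$

Call a box of shape $k$ *active* if it meets $E_k$. By (A.2), an active box satisfies $\int_{3R}|g|^p\gtrsim\theta^pN^{p-1}$. So there are $O(\ell m^{3d})$ active boxes in all. Let $\Omega_k$ be the union of the triples of the active boxes of shape $k$.

Set $y=\lceil\log_2((1+\ell)m^{(6+q)d})\rceil$. Let $\mathcal E$ be the union of the sets $\Omega_k\cap\Omega_{k'}$ with $\|k-k'\|_\infty>y$. Each pair of boxes involved contributes a volume $O(2^{-y}/N)$, so $|\mathcal E|\lesssim\omega m^{-dq}$. A point outside $\mathcal E$ belongs to $O(y^{d-1})$ sets $\Omega_k$ with a given $|k|$. It belongs to $O(y^{d-2})$ such sets if $k_1$ is given as well.

For $x\in E_k$, consider the points $x+(0,a_2\eta_{k_2},\dots,a_d\eta_{k_d})$ with $a_i\in\{0,1,2,3\}$. All of them lie in $\Omega_k$, and at least one lies in $V_{k_1}$. Let $E_k'$ be the set of $x\in E_k$ for which none of them lies in $\mathcal E$. Then
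$$|E_k\setminus E_k'|\lesssim|\mathcal E|,\qquad|E_k'|\lesssim|(V_{k_1}\cap\Omega_k)\setminus\mathcal E|.$$
Since $\|u_k\|_p\lesssim1/N$, Hölder's inequality shows that the sets $E_k\setminus E_k'$ contribute $O(N^{-1}\omega^{1/q})$ in total.

For each $n$, Lemma A.1 gives $\sum_{|k|=n}|E_k'|\lesssim y^{d-2}\omega\log m$. By (A.2) and the inequalities of Cauchy–Schwarz and Hölder,
$$\begin{aligned}\sum_{|k|=n}\int_{E_k'}|u_k|&\lesssim2^{-n}\Big\|\Big(\sum_{|k|=n}\mathbf 1_{E_k'}\Big)^{1/2}\Big\|_q\\&\lesssim2^{-n}y^{(d-1)(1/2-1/q)}\big(y^{d-2}\omega\log m\big)^{1/q}=2^{-n}y^\kappa(\omega\log m)^{1/q}.\end{aligned}$$
Sum over $n\ge m$, add the two earlier contributions, and insert the result in (A.3). Since $y\asymp\log(m(1+\ell))$, Theorem 4.2 follows. $\square$

## B Error quantiles of balanced planar nets

We prove Theorem 4.3. Let $\|F\|\le1$ and $g=\partial_1\partial_2F$. Here $\kappa=1/p-1/2$.

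We use the following result [1, Theorem 1.3]. For Euclidean vectors $v_i$ of norm at most one, there are random signs $\varepsilon_i$ such that
$$\mathbb E\exp\Big\langle a,\sum_i\varepsilon_iv_i\Big\rangle\le e^{20\|a\|^2}\quad\text{for all }a.\tag{B.1}$$
Multiplying all signs by an independent uniform sign makes them centered.

Normalize the Haar functions in $L_\infty$, and include the constant function in level zero. Let $P_j$, $j\in\mathbb N_0^2$, be the orthogonal projections onto the tensor Haar levels.

**Construction.** Draw $y_i$ independently and uniformly in $[(i-1)/N,i/N)$, $i=1,\dots,N$. At stage $k=0,\dots,m$, row $i$ carries a dyadic interval $I_i^k$ of length $2^{-k}$. We maintain the following property: for dyadic $I,J$ with $|I|=2^{-k}$ and $|J|=2^k/N$, exactly one row has $I_i^k=I$ and $y_i\in J$.

For $k<m$, each dyadic rectangle $R=I\times J$ of shape $s_k=(k,m-k-1)$ therefore carries two rows, with ordinates $y<y'$. A sign $\varepsilon_R$ assigns the two halves of $I$ to these rows; the value $+1$ gives the right half to $y'$. This preserves the property.

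Put $v_R=\Lambda_I\otimes\mathbf 1_{[y,y']}$, where $\Lambda_I$ is the hat function of height one on $I$. The two factors are supported in $I$ and $J$, are bounded by one, and have variation two. Hence $\|P_jv_R\|_2^2\lesssim N^{-1}2^{-\|j-s_k\|_1}$, and
$$\|v_R\|_{(k)}^2:=\sum_j2^{\|j-s_k\|_1/p}\|P_jv_R\|_2^2\lesssim N^{-1}.$$
Conditionally on the past, choose the signs of stage $k$ by (B.1), applied to the rescaled vectors $v_R$ in this Hilbert norm.

Finally, draw $t_i$ independently and uniformly in $I_i^m$. The points $(t_i,y_i)$ form a $(0,m,2)$-net.

**Decomposition of the error.** Let
$$M_k=\frac1N\sum_i2^k\int_{I_i^k}F(t,y_i)\,dt.$$
The average of a function $\phi$ on the right half of $I$, minus its average on the left half, equals $\int\phi'\Lambda_I$. Therefore
$$M_m-M_0=\langle g,\rho\rangle,\qquad\rho=\frac1{2N}\sum_{k<m}\sum_R\varepsilon_Rv_R.$$
Every step is conditionally centered, so $\bar\mu_N$ is unbiased.

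The terms $M_0-\mu(F)$ and $\bar\mu_N(F)-M_m$ are sums of conditionally independent centered variables. These are bounded by numbers
$$b_i=\frac1N\int_{\Sigma_i}\big(|\partial_1F|+|\partial_2F|+|g|\big),$$
where the $\Sigma_i$ are disjoint strips of width $1/N$, horizontal for the first term and vertical for the second. Thus $\|b\|_p\lesssim N^{-1-1/q}$.

Divide the variables by $\|b\|_pL^{-1/p}$, apply Lemma 3.1, and use $|x-\operatorname{cl}(x)|\le|x|^p$. Both terms are then $O(N^{-1}(L/N)^{1/q})$, except with probability $4e^{-L}$.

**Two bounds on $\rho$.** Write $\phi_n=\sum_{|j|=n}P_j\phi$ and $d_n=|n-m|$. Applying (B.1) stage by stage and summing the dual norms gives
$$\mathbb Ee^{\langle\phi,\rho\rangle}\le\exp\Big(CN^{-3}\sum_n(1+d_n)2^{-d_n/p}\|\phi_n\|_2^2\Big).\tag{B.2}$$
This holds first for finite Haar sums. It extends to $\phi\in L_p$ by Fatou's lemma, because $\rho$ is bounded and the Haar basis is unconditional in $L_p$.

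Next, every tensor Haar function $h$ of level $j$, with $|j|=n$, satisfies the deterministic bound
$$|\langle h,\rho\rangle|\lesssim N^{-1}2^{-n}(1+d_n).\tag{B.3}$$
To see this, let $I'\times J'$ be the support of $h$, and bound $\sum_R|\langle h,v_R\rangle|$ at each stage $k$. For a given $I$, the intervals $[y,y']$ are disjoint.

- A stage $k<j_1$ contributes $O(2^{-n}2^{k-j_1})$, by cancellation in the first variable.
- Every stage contributes at most $2^{-n}$.
- Let $k>k_*=\max(j_1,m-j_2)$. A nonzero term requires $I\subset I'$ and that $y$ or $y'$ lie in $J'$. At most $\max(1,N2^{-n})$ rows qualify, and each term is at most $2^{-k-j_2}$. The stage thus contributes at most $2^{-n}2^{k_*-k}$.

Summing over $k$ proves (B.3).

**Large and small Haar coefficients.** Let $c_1\ge c_2\ge\dots$ be the numbers $|\langle g,h\rangle|$ at total level $n$. Then
$$\sum_{i\le\nu}c_i\lesssim(\nu2^{-n})^{1/q}\log^\kappa(2\nu).\tag{B.4}$$
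Estimates of this kind are known from greedy approximation [15]; here is a short proof. Take any $\nu$ of the functions $h$. Two supports whose first levels differ by more than $s$ overlap in area at most $2^{-s-n}$. So $\sum|h|\lesssim s$ outside a set of area $\nu^22^{-s-n}$, while $\sum|h|\le\nu$ everywhere.

With $s=C\log(2\nu)$, the Littlewood–Paley inequality for the Haar system gives
$$\Big\|\sum\pm h\Big\|_q\lesssim\Big\|\Big(\sum|h|\Big)^{1/2}\Big\|_q\lesssim(\nu2^{-n})^{1/q}s^{1/2-1/q}.$$
Hölder's inequality yields (B.4).

Set $\nu_n=(L/N)2^{n-d_n}\le L$. Write $g=g'+g''$, where $g'$ keeps the $\lfloor\nu_n\rfloor$ largest coefficients at each total level $n$, or all of them if there are fewer. By (B.3) and (B.4),
$$|\langle g',\rho\rangle|\lesssim N^{-1}(L/N)^{1/q}(\log L)^\kappa\sum_n(1+d_n)2^{-d_n/q},$$
and the series is bounded independently of $m$.

If $p<2$, then (B.4) gives $c_i\lesssim2^{-n/q}i^{-1/p}\log^\kappa(2i)$, and therefore
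$$\|g_n''\|_2^2=2^n\sum_{i>\nu_n}c_i^2\lesssim\Big(\frac NL\,2^{d_n}\log L\Big)^{2\kappa}.$$
For $p=2$, the same bound is Bessel's inequality. Since $2\kappa<1/p$, the series in (B.2) converges, and $\langle g'',\rho\rangle$ is sub-Gaussian with scale $O(N^{-3/2}(N/L)^\kappa\log^\kappa L)$. As $1/2-\kappa=1/q$,
$$|\langle g'',\rho\rangle|\lesssim N^{-1}(L/N)^{1/q}(\log L)^\kappa$$
except with probability $2e^{-L}$. Replacing $L$ by $L+\log6$ completes the proof. $\square$

## References

[1] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Proceedings of STOC*, 2018. arXiv:1708.01079.

[2] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475, 2024.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'I.H.P. Probabilités et statistiques*, 48(4):1148–1185, 2012.

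[4] J. Chen, A. V. Jha, and H. Jiang. A simpler analysis of the Bansal–Jiang quasi Monte-Carlo algorithm via Haar wavelets. arXiv:2608.27986, 2026.

[5] D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[6] E. Gobet, M. Lerasle, and D. Métivier. Accelerated convergence of error quantiles using robust randomized quasi Monte Carlo methods. hal-03631879v4, 2024.

[7] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[8] D. Krieg and E. Novak. A universal algorithm for multivariate integration. *Foundations of Computational Mathematics*, 17:895–916, 2017.

[9] R. J. Kunsch. Linear Monte Carlo quadrature with optimal confidence intervals. arXiv:2309.09059, 2023.

[10] R. J. Kunsch and D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. *Advances in Computational Mathematics*, 45:3095–3122, 2019.

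[11] G. Leobacher, F. Pillichshammer, and T. Schell. Construction algorithms for plane nets in base $b$. arXiv:1506.03201, 2015.

[12] V. K. Nguyen, M. Ullrich, and T. Ullrich. Change of variable in spaces of mixed smoothness and numerical integration of multivariate functions on the unit cube. *Constructive Approximation*, 46:69–108, 2017. arXiv:1511.02036.

[13] M. Ullrich. A Monte Carlo method for integration of multivariate smooth functions. *SIAM Journal on Numerical Analysis*, 55(3):1188–1200, 2017. arXiv:1604.06008.

[14] M. Ullrich and T. Ullrich. The role of Frolov's cubature formula for functions with bounded mixed derivative. *SIAM Journal on Numerical Analysis*, 54(2):969–993, 2016.

[15] P. Wojtaszczyk. Greedy algorithm for general biorthogonal systems. *Journal of Approximation Theory*, 107:293–314, 2000.

[16] Z. Ye, C. Zhu, and Z. Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

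[17] A. Zygmund. On certain lemmas of Marcinkiewicz and Carleson. *Journal of Approximation Theory*, 2:249–257, 1969.
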